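# A Coding Theorem for Activation Compressed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation Compressed Training (ACT) saves memory by backpropagating through compressed activations. Its theory so far bounds the error of particular compressors. This paper determines how many bits *every* compressor needs, for wide networks with Gaussian weights evaluated on one input. The compressor may code all layers jointly, and the backward pass may be any algorithm that makes a given number of products with the weight matrices. The optimal memory is the rate-distortion function of the activation derivative, up to an explicit error that vanishes at large depth or high accuracy. At depth $L$, an accurate first-layer gradient costs $1+o(1)$ bits per neuron with ReLU. With GELU, SiLU or tanh it costs $\frac12\log_2L+O(1)$ bits, and we identify the constant. Allowing $q$ extra products has the same effect as deleting $q$ layers. For residual networks, per-tensor coding with sensitivity-based bit allocation is asymptotically optimal, and pre-norm scaling removes the growth with depth.

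## 1 Introduction

Backpropagation keeps the activations of the forward pass until the backward pass has used them. For large models this storage often limits what can be trained.

ACT replaces the stored activations by lossy copies, and two to four bits per entry often suffice in experiments [1–3]. GACT [1] made the approach generic. It intercepts every saved tensor, estimates the sensitivity of the gradient to that tensor, and divides a bit budget accordingly.

These works analyze given quantizers, so they leave open how much memory is necessary. Could a better method use a tenth of a bit per neuron? Does a fixed bit-width keep working as depth grows? Is tensor-by-tensor allocation the right design? Can compression and recomputation reinforce each other?

A lower bound faces three obstacles. First, the input and the weights determine all activations, so there is no entropy to count unless computation is limited. Second, a backward product $W^\top v$ itself reveals information about the input of $W$, and an algorithm may choose $v$ to exploit this. Third, the algorithm need not reconstruct any activation. It only has to output a gradient.

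We overcome these obstacles for wide Gaussian networks. Our contributions are:

- **A coding theorem with a strong converse.** It covers every compressor of the activations and every adaptive backward algorithm with a given budget of matrix-vector products (Thm. 1).
- **Sharp depth laws.** ReLU needs one bit per neuron, while no constant suffices for the usual smooth activations. Below the threshold, every unbiased estimator has relative variance exponential in depth (Cor. 1 and 2).
- **Optimality of bit allocation.** In residual networks, an allocation program of the kind used by GACT gives the optimal memory among all one-sweep schemes, up to an explicit error (Thm. 2).

## 2 Related Work

**Activation Compressed Training.** Error and convergence bounds for specific compressors appear in [1–4]. Wei et al. [6] show that errors made at nonlinear operators are biased and propagate to earlier layers. The closest work is Few-Bit Backward [5]. It stores an optimal scalar quantization of the activation derivative, and notes that one bit suffices for ReLU. Our upper bounds use that idea with a block code. The new content is the converse. We know of no earlier lower bound for this problem that allows arbitrary compressors and backward algorithms.

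**Approximate Backpropagation.** Oktay et al. [7] observe that their sampled gradients can have variance exponential in depth. Bakong et al. [8] find minimum-variance sketches of a single vector-Jacobian product under a rank constraint. Tarawneh [9] studies how the precision needed by quantized networks depends on depth and residual scaling. These results concern fixed families of estimators or quantizers.

**Memory-Efficient Training.** Checkpointing trades storage for recomputation [10, 11]. The optimality theorem of [10] compares schedules that store exact states. Our lower bound also covers lossy checkpoints and products with arbitrary vectors.

**Proof Techniques.** We use mean-field gradient propagation [12], Gaussian conditioning [13], and the matrix-vector query model [14]. Distortion weights known to only one party are studied in [15]. Gaussian noise splitting [16], posterior replicas, and change-of-measure converses [17] are also known devices. Prop. 1 combines them.

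## 3 Formulation

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=u^\top v/n$ and $|u|^2=\langle u,u\rangle$. Unit vectors and distances refer to this norm. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/n$, $|A|^2=\langle A,A\rangle$, and $\|A\|$ is the operator norm. The cosine with a zero vector is zero. The diagonal matrix with diagonal $d$ is $[d]$. We write $\log$ for $\log_2$, and $Z\sim\mathcal N(0,1)$.

### 3.1 Networks and Schemes

The network has width $n$ and depth $L$:
$$z_l=W_lx_{l-1},\qquad x_l=\sigma(z_l),\qquad \ell=w^\top x_L .$$
Applying a scalar loss to $\ell$ would only rescale the gradient. We put $W_{L+1}=w^\top$ and assume:

**A1.** $\sigma$ is Lipschitz, and continuously differentiable outside a finite set. Also $\mathbb E\sigma(Z)^2=1$ and $\chi:=\mathbb E\sigma'(Z)^2>0$.

**A2.** The input $x_0$ is a fixed unit vector with bounded entries. All weights are independent. The square matrices have $\mathcal N(0,1/n)$ entries, and $w\sim\mathcal N(0,I)$.

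A *scheme* has two parts, which share a random seed.

- The *compressor* maps the context $(z_1,\dots,z_L)$ to one of at most $2^{bn}$ messages. Like a saved-tensor hook, it does not read the weights.
- The *decoder* receives the message, $x_0$ and $w$. It makes at most $L-1+q$ adaptive queries. A query names a layer $l\le L$ and a unit vector $v$, and asks for $W_lv$ or $W_l^\top v$. The decoder then outputs estimates $\hat\Gamma_l$ of $\Gamma_l=\nabla_{W_l}\ell$.

Backpropagation uses $L-1$ queries, so $q$ is the recomputation budget. Answers are rounded to multiples of $2^{-p}$, where $p=p_n$ is any sequence with $p\to\infty$ and $p=o(n)$. All other computation, and the decoder's working memory, are free.

Fix $c\in(0,1)$. Let $B_{\rm first}$ be the infimum of $b$ for which some sequence of schemes achieves $\cos^2(\hat\Gamma_1,\Gamma_1)\ge c$ with probability tending to one as $n\to\infty$. Define $B_{\rm all}$ in the same way, requiring $\cos^2(\hat\Gamma_l,\Gamma_l)\ge c$ for every $l\le L+1$. Dividing by $L$ gives bits per neuron.

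### 3.2 Memory Cost of ACT

Let $\phi=\sigma'/\sqrt\chi$. For $D,\Delta>0$ define
$$R(D,\Delta)=\inf\big\{I(Z;Y,Y'):\ \mathbb E(\phi(Z)-Y)^2\le D,\ \ \mathbb E(\sigma(Z)-Y')^2\le\Delta\big\}.$$
This function is finite, convex, continuous and nonincreasing. We extend it to $D=0$ by its limit, which may be infinite. The function $R(D):=R(D,1)$ is the rate-distortion function of the normalized derivative $\phi(Z)$.

**Theorem 1.** *Assume A1 and A2. Let $0\le q<L$, $N=L-q$ and $D=1-c^{1/N}$. Then*
$$R(D)-3\sqrt D\ \le\ \frac{B_{\rm first}}N\ \le\ R(D),$$
$$R(D,1-c)-3\sqrt D\ \le\ \frac{B_{\rm all}}N\ \le\ \inf_{c<a<1}R\big(1-a^{1/N},\,1-c/a\big).$$
*If $b/N$ is below a left-hand side, the corresponding success probability tends to zero for every sequence of schemes.*

**Remark:** Since $D\le\ln(1/c)/N$, the term $3\sqrt D$ vanishes as $N\to\infty$ or $c\to1$. The bounds depend on $L$ and $q$ only through $L-q$. The matching scheme recomputes the first $q$ layers, codes each other layer separately, and runs ordinary backpropagation. By a union bound, the converse survives a bounded number of advice bits about the weights, such as bit-widths chosen by profiling.

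**Corollary 1.** *Fix $c$ and let $N\to\infty$.*

*(a) For $\sigma(z)=\sqrt2\max(z,0)$,*
$$B_{\rm first}/N\to1,\qquad B_{\rm all}/N\to1+\tfrac12R_{|Z|}(1-c),$$
*where $R_{|Z|}$ is the squared-error rate-distortion function of $|Z|$. For $c=0.99$, the second limit lies between $2.16$ and $2.30$.*

*(b) Suppose $\phi(Z)$ has finite differential entropy $h$, as it does for normalized GELU, SiLU and tanh. With $C_\sigma=h-\frac12\log(2\pi e)$,*
$$\frac{B_{\rm first}}N=\frac12\log\frac{N}{\ln(1/c)}+C_\sigma+o(1).$$

The first limit in (a) does not depend on $c$. The next statement shows how quickly accuracy is lost below it.

**Corollary 2.** *For every $\beta<R(0)$ there is $\rho<1$ with the following property. For all $L$ and $q$, every sequence of schemes with $b=\beta N$ has $\cos^2(\hat\Gamma_1,\Gamma_1)<\rho^N$ with probability tending to one. If $\hat\Gamma_1$ is unbiased given the weights, then*
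$$\mathbb E\big[\,|\hat\Gamma_1-\Gamma_1|^2\ \big|\ \text{weights}\big]\ \ge\ \big(\rho^{-N}-1-o_P(1)\big)\,|\Gamma_1|^2 .$$

This applies to every $\beta<1$ for ReLU, and to every finite $\beta$ for GELU, SiLU and tanh.

The converse rests on three steps. At least $N$ matrices are queried only once, and the final cosine is at most a product of one score per such matrix. A query with a high score is nearly orthogonal to the pre-activation, so it leaks little information. Finally, a decoder with high scores can be converted into one that reconstructs the derivatives themselves.

## 4 Allocating the Compression Rate

In the network above, all layers are equally sensitive. Residual connections change this.

### 4.1 Structure of the Optimum

Let $\alpha_l\in(0,1]$, let $U_l$ be further matrices as in A2, and set
$$z_l=W_lx_{l-1},\qquad x_l=\sqrt{1-\alpha_l}\,x_{l-1}+\sqrt{\alpha_l}\,U_l\sigma(z_l),\qquad \ell=w^\top x_L .$$
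The compressor sees all $z_l$ and $x_l$. The decoder makes *one sweep*: it queries $U_L^\top,W_L^\top,\dots,U_1^\top,W_1^\top$ in this order, at unit vectors of its choice. It must estimate $\nabla_{x_0}\ell$ with squared cosine at least $c$. Let $B_{\rm res}$ be the infimal $b$.

Define the *sensitivity* of block $l$ as $s_l=\alpha_l\chi/(1-\alpha_l+\alpha_l\chi)$, and consider the program
$$B_{\rm alloc}=\inf\Big\{\sum_{l=1}^LR(D_l):\ D_l\in[0,1],\ \ \prod_{l=1}^L(1-s_lD_l)\ge c\Big\}.\tag{1}$$

**Theorem 2.** *Assume A1 and A2, and let $D_*=\min\{1,\ \ln(1/c)/(L\min_ls_l)\}$. Then*
$$B_{\rm alloc}-4L\sqrt{D_*}\ \le\ B_{\rm res}\ \le\ B_{\rm alloc}.$$
*If $b$ is below the left-hand side, the success probability tends to zero.*

To first order, the constraint in Eq. (1) bounds $\sum_ls_lD_l$. This is the additive objective of GACT [1, Sec. 4], with the quantizer's error curve replaced by the distortion-rate function. Joint coding of layers and nonstandard backward rules can gain at most $4\sqrt{D_*}$ bits per neuron over this allocation.

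### 4.2 Computing the Rate

Define the effective depth $\tau=L\,(\prod_ls_l)^{1/L}$.

**Corollary 3.** *(a) If $\phi(Z)$ has finite differential entropy, then as $D_*\to0$,*
$$\frac{B_{\rm res}}L=\frac12\log\frac{\tau}{\ln(1/c)}+C_\sigma+o(1).$$
*(b) If $\alpha_l\le1/l$ for all $l$, then $B_{\rm res}/L\le\frac12\log\frac{e\max(1,\chi)}{1-c}$ at every depth.*

The post-norm scaling $\alpha_l=1/2$ has $\tau=L\chi/(1+\chi)$. With the smooth activations above, it therefore needs half a bit more per doubling of depth. The pre-norm scaling $\alpha_l=1/(l+1)$ and the scaling $\alpha_l=1/L$ fall under (b). For $\chi\approx1$ and $c=0.99$, that bound is about four bits.

## 5 Conclusion

In wide Gaussian networks, the memory needed for backpropagation is governed by the rate-distortion function of the activation derivative. This fixes the bit-width required at each depth and the value of recomputation, and it justifies per-tensor allocation.

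The theorems concern one gradient, on one input, at random initialization, with width tending to infinity before depth. They do not cover correlations within a mini-batch, trained weights, or compressors that read the weights. Thm. 2 does not allow recomputation. The block codes in the upper bounds are not claimed to be efficient.

## A Proof of Theorems

### A.1 Preliminaries

In A.1–A.5, $n\to\infty$ with all other parameters except $p$ fixed. An event is *negligible* if its probability is at most $e^{-\gamma n}$ for some $\gamma>0$ and all large $n$.

We use two standard facts [20]. All square weight matrices have operator norm at most 3 outside a negligible event. If $\xi\sim\mathcal N(0,I)$ is independent of $(u,A,A')$, and $|u|,\|A\|,\|A'\|=O_P(1)$, then
$$\langle u,\xi\rangle=o_P(1),\qquad\langle A\xi,A'\xi\rangle=\langle A,A'\rangle+o_P(1).\tag{2}$$
When these norms are bounded by constants, a deviation of any fixed size in Eq. (2) is negligible.

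Call $g\in\mathbb R^n$ *$\eta$-typical* if the empirical law of the pairs $(\phi(g_i),\sigma(g_i))$ is within Wasserstein-2 distance $\eta$ of the law of $(\phi(Z),\sigma(Z))$. A standard Gaussian vector is $\eta_n$-typical with probability tending to one, if $\eta_n\to0$ slowly enough.

The direct part of Shannon's theorem [18], with two distortion constraints, reads as follows. For any rate $r>R(D,\Delta)$, a standard Gaussian $g$ can be encoded in $rn$ bits so that, with probability tending to one, the decoded pair satisfies $|\phi(g)-\hat d|^2\le D$ and $|\sigma(g)-\hat x|^2\le\Delta$. Clipping makes the entries of $\hat d$ bounded. We also need two standard estimates in the following form.

**Lemma 1.** *(a) For $0<a<1$, $R(D/a,\Delta)\ge R(D,\Delta)-\frac12\log(1/a)$.*

*(b) For fixed $\hat d,\hat x\in\mathbb R^n$ and $g\sim\mathcal N(0,I)$,*
$$\mathbb P\big(g\text{ is }\eta\text{-typical},\ |\phi(g)-\hat d|\le r,\ |\sigma(g)-\hat x|\le r'\big)\le2^{-nR((r+\eta)^2,\,(r'+\eta)^2)}.$$

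*Proof.* (a) Let $(Y,Y')$ be feasible for $(D/a,\Delta)$. Let $V$ be $\phi(Z)-Y$ plus independent Gaussian noise of variance $D/(1-a)$. Then $Y+(1-a)V$ has squared error at most $aD+(1-a)D=D$, and $I(Z;V\mid Y,Y')\le\frac12\log(1/a)$.

(b) Let the event have probability $P>0$, and condition on it. Let $i$ be an independent uniform index, and let $V=(\phi(g_i),\sigma(g_i))$. The conditioned law of $g$ has divergence $\log(1/P)$ from the Gaussian product law. Divergence from a product law is superadditive, so $\log(1/P)\ge nI(V;i)$.

The law of $V$ is a mixture of typical empirical laws. Hence we can generate $Z$ from $V$ so that $(\phi(Z),\sigma(Z))$ is within $\eta$ of $V$ in $L^2$. Then $(\hat d_i,\hat x_i)$ is feasible for the stated distortions, and $I(Z;i)\le I(V;i)$. ∎

**Lemma 2.** *Fix $m$ and $K$. For $d_1,\dots,d_m\in[-K,K]^n$, let $A(d)=[d_1]W_2^\top[d_2]\cdots W_m^\top[d_m]$. Then*
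$$\sup_{d,d'}\Big|\langle A(d),A(d')\rangle-\prod_{i=1}^m\langle d_i,d_i'\rangle\Big|=o_P(1).$$

*Proof.* We use induction on $m$. The case $m=1$ is exact. Write $A(d)=[d_1]W_2^\top C$ and $A(d')=[d_1']W_2^\top C'$, and condition on $W_3,\dots,W_m$ with norms at most 3.

For fixed $d,d'$, the inner product is a quadratic form in the $n^2$ standard Gaussian entries of $\sqrt n\,W_2$. Its matrix $n^{-2}[d_1][d_1']\otimes CC'^\top$ has operator norm $O(n^{-2})$ and Frobenius norm $O(n^{-1})$. Its mean is $\langle d_1,d_1'\rangle\langle C,C'\rangle$. By the Hanson–Wright inequality [20], a deviation of size $\varepsilon$ has probability $e^{-\Omega(n^2)}$.

Take a union bound over an $\varepsilon$-net of pairs $(d,d')$ in the sup norm, which has size $e^{O(n)}$. When also $\|W_2\|\le3$, the form and its mean are $O(1)$-Lipschitz in that norm. ∎

**The forward pass.** Write $\bar x=x/|x|$, with $\bar0=x_0$. In both architectures, put $g_l=W_l\bar x_{l-1}$ and $d_l=\phi(g_l)$. The $g_l$ are independent standard Gaussian vectors, and $z_l=|x_{l-1}|g_l$. Induction and A1 give $|x_l|=1+o_P(1)$ and
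$$|\sigma(z_l)-\sigma(g_l)|=o_P(1),\qquad|\phi(z_l)-d_l|=o_P(1).$$
The largest squared entry of the normalized input of each matrix is $o_P(n)$.

Since $w$ is independent of the matrices, Eq. (2) shows that replacing $\phi(z_l)$ by $d_l$ changes each backpropagated vector by $o_P(1)$ in norm. We make this replacement throughout, and drop positive scalar factors.

**Matrices queried once.** Designate some matrices as *thin*. A thin matrix with normalized forward input $\bar x$ can be generated as
$$W=g\bar x^\top/n+G\,\Pi_{\bar x}.\tag{3}$$
Here $g$ is a fresh standard Gaussian vector, $G$ is a fresh matrix as in A2, and $\Pi_u$ is the projection onto $u^\perp$. The *state* $S$ consists of the seed, the non-thin matrices, and the vectors $g$ of the thin ones. It determines the activations and the message. It is independent of $w$ and of the matrices $G$.

**Lemma 3.** *Suppose the thin matrices are queried in a fixed order, each exactly once, in the form $W^\top v$. Call $\xi=G^\top v$ the innovation of $W$.*

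*(a) The innovations and $w$ are independent standard Gaussian vectors, independent of $S$. The unrounded answer is $\langle g,v\rangle\bar x+\Pi_{\bar x}\xi$.*

*(b) Let $a=Aw$, where $A$ is determined by $S$ and the thin matrices other than $W$. Let $e$ be determined by $S$, $w$ and the innovations. If $\|A\|,|e|=O_P(1)$, then*
$$\langle e,W^\top a\rangle=\langle v,a\rangle\langle e,\xi\rangle+o_P(1).$$

*Proof.* When $v$ is chosen, $G$ is independent of the past. So $\xi$ is a fresh standard Gaussian vector, and it is conditionally independent of $\Pi_vG$. No later answer involves $\Pi_vG$. This proves (a). It also shows that, given $S$, $w$ and all innovations, the matrices $\Pi_vG$ are independent, each distributed as $\Pi_v$ times a fresh Gaussian matrix.

For (b), write
$$W^\top a=\langle g,a\rangle\bar x+\langle v,a\rangle\,\Pi_{\bar x}\xi+\Pi_{\bar x}(\Pi_vG)^\top a.$$
By Eq. (2), $\langle g,a\rangle=\langle A^\top g,w\rangle=o_P(1)$ and $|\xi-\Pi_{\bar x}\xi|=o_P(1)$. Condition further on the other thin matrices. The inner product of $e$ with the last term is then a centered Gaussian with variance at most $|e|^2|a|^2/n$. ∎

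### A.2 Proposition 1: The Cost of High Scores

We isolate the converse as a game. It has a fixed number $J$ of rounds, of which $N$ are *scored*. A random state $S$ determines a public part $\Theta$ and a message $M$ with at most $2^{bn}$ values. For each scored round $j$, it also determines a vector $g_j$ and a matrix $A_j$. Put $d_j=\phi(g_j)$.

**Assumption B1:** The $g_j$ are independent standard Gaussian vectors, independent of $\Theta$.

**Assumption B2:** There are a constant $K$, a sequence $\eta_n\to0$, and a set $\mathcal G$ of states on which each $g_j$ is $\eta_n$-typical and $\|A_j\|\le K$. There are also norm-one vectors $e_j(S)$ in an inner product space such that, for all $S,S'\in\mathcal G$ with the same $\Theta$,
$$\big|\langle A_j(S),A_j(S')\rangle-\langle d_j(S),d_j(S')\rangle\langle e_j(S),e_j(S')\rangle\big|\le\eta_n.$$

Let $\xi_1,\dots,\xi_J$ be independent standard Gaussian vectors, independent of $S$. The player knows $\Theta$ and $M$. In round $j$ it observes $y_j=\mu_j+\xi_j$, where the *leak* $\mu_j$ is a function of $S$ and the earlier observations. If the round is scored, the player then names a unit vector $v_j$, with score
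$$T_j=\langle v_j,A_j\xi_j\rangle.$$
After the last round, it names subspaces $X_j$ of dimension at most a constant $k_0$.

For $\mathbf D=(D_j)$, let $E(\mathbf D,\Delta,\Lambda)$ be the event that $S\in\mathcal G$, that $\sum_{j\le J}|\mu_j|^2\le\Lambda$, and that every scored round satisfies
$$T_j^2\ge1-D_j,\qquad\operatorname{dist}^2(\sigma(g_j),X_j)\le\Delta.$$

**Proposition 1.** *Assume B1 and B2, and let $D_j,\Delta,\Lambda>0$. Then $E=E(\mathbf D,\Delta,\Lambda)$ is negligible if*
$$b<\sum_jR(D_j,\Delta)-\big(\sqrt{N\Lambda}+\Lambda/2\big)\log e.\tag{4}$$

*Proof.* Choose $\theta\in(0,1)$ with $\theta/(1-\theta)=\sqrt{\Lambda/N}$. Then
$$\frac N2\ln\frac1{1-\theta}+\frac\Lambda{2\theta}\le\sqrt{N\Lambda}+\frac\Lambda2.$$
By Eq. (4), Lemma 1(a) and continuity, we can fix $\varepsilon>0$ such that the numbers $r_j=D_j/(1-\theta)+\varepsilon$ satisfy
$$b+\Big(\frac\Lambda{2\theta}+(N+1)\varepsilon\Big)\log e<\sum_jR(r_j+\varepsilon,\Delta+\varepsilon).\tag{5}$$

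*Step 1: splitting the noise.* Write $\xi_j=\sqrt\theta\,\xi_j'+\sqrt{1-\theta}\,\xi_j''$, with independent standard Gaussian parts. Put $y_j'=\mu_j/\sqrt\theta+\xi_j'$, so that $y_j=\sqrt\theta\,y_j'+\sqrt{1-\theta}\,\xi_j''$. Let
$$\mathcal F_j=(\Theta,\ M,\ y'_1,\dots,y_j',\ \xi''_1,\dots,\xi''_{j-1}).$$
Then $v_j$ is a function of $(\mathcal F_j,\xi_j'')$, and $\xi_j''$ is independent of $(S,\mathcal F_j)$.

*Step 2: posterior samples locate $d_j$.* Fix a scored round $j$. Choose $\eta>0$ small and an integer $k$ large so that
$$\Big(\frac k{k-1}\Big)^2\,\frac{D_j+3\eta}{1-\theta}\le r_j.$$
Let $S^1=S,S^2,\dots,S^k$ be conditionally i.i.d. given $\mathcal F_j$, and independent of $\xi_j''$. These replicas share $\Theta$ and $v_j$. Replica $i$ has its own $d^i,e^i,A^i$ and leak $\mu^i$. It also has its own $\xi'^i=y_j'-\mu^i/\sqrt\theta$ and its own score
$$T^i=\big\langle v_j,\ \sqrt\theta\,A^i\xi'^i+\sqrt{1-\theta}\,A^i\xi_j''\big\rangle.$$
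Let $C_i$ be the event that $d^i$ is within squared distance $r_j$ of the span of the other $d^{i'}$. Put $\pi^i=\mathbb P(C_i\mid\mathcal F_j,S^i)$ and $\pi_j=\pi^1$. We claim that
$$E\cap\{\pi_j<e^{-\varepsilon n}\}\ \text{ is negligible.}\tag{6}$$

If $D_j\ge1$, then $r_j>1$, so $\pi_j=1$ on $\mathcal G$ for large $n$. Otherwise, let $F_i$ be the event
$$S^i\in\mathcal G,\qquad|A^i\xi'^i|^2\le1+\eta,\qquad T^i\ge\sqrt{1-D_j},\qquad\pi^i<e^{-\varepsilon n}.$$
On $\mathcal G$ we have $|A_j|=1+o(1)$, so for $i=1$ the second condition fails there only on a negligible event. Negative scores are handled by replacing $v_j$ with $-v_j$. It therefore suffices to show that $F_1$ is negligible.

Given $(\mathcal F_j,\xi_j'')$, the events $F_i$ are independent and equally likely. Jensen's inequality gives $\mathbb P(F_1)^k\le\mathbb P(\bigcap_iF_i)$.

Let $A=\frac1k\sum_iA^i$ and $u=\frac1k\sum_iA^i\xi'^i$. Both are independent of $\xi_j''$. On $\bigcap_iF_i$, averaging the scores gives
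$$1-D_j\le\big|\sqrt\theta\,u+\sqrt{1-\theta}\,A\xi_j''\big|^2\le\theta+(1-\theta)|A|^2+2\eta.$$
The second inequality holds outside a negligible event, by Eq. (2). Hence $1-|A|^2\le(D_j+2\eta)/(1-\theta)$.

Let $t^i=d^i\otimes e^i$, and let $t$ be their mean. By B2,
$$\frac1k\sum_i|t^i-t|^2=1-|A|^2+o(1).$$
The distance from $t^i$ to the mean of the other $t^{i'}$ equals $\frac k{k-1}|t^i-t|$. So for large $n$, some $t^i$ is within squared distance $r_j$ of that mean. Contraction of the second tensor factor with $e^i$ does not increase norms. It maps $t^i$ to $d^i$, and each $t^{i'}$ to a multiple of $d^{i'}$. Thus $C_i$ occurs.

Since $\mathbb P(C_i,\ \pi^i<e^{-\varepsilon n})\le e^{-\varepsilon n}$, the event $\bigcap_iF_i$ is negligible. So is $F_1$, which proves Eq. (6).

*Step 3: removing the leak.* Let $\mathbb Q$ be the law under which $S$ is unchanged and all $y_j',\xi_j''$ are independent standard Gaussian vectors, independent of $S$. Then
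$$\frac1n\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_{j\le J}\Big(\frac{|\mu_j|^2}{2\theta}+\frac{\langle\mu_j,\xi_j'\rangle}{\sqrt\theta}\Big).$$
Let $E'$ be the part of $E$ on which this quantity is at most $\Lambda/(2\theta)+\varepsilon$ and all $\pi_j\ge e^{-\varepsilon n}$. Under $\mathbb P$, $\xi_j'$ is independent of $\mu_j$. So Eqs. (2) and (6) show that $E\setminus E'$ is negligible.

Using fresh randomness $\omega$, draw $k-1$ states for each scored $j$ from the $\mathbb P$-conditional law of $S$ given $\mathcal F_j$. Let $H_j$ be the span of their vectors $d_j$. Given the whole game, the events $\operatorname{dist}^2(d_j,H_j)\le r_j$ are independent, with probabilities $\pi_j$.

Let $C$ be the event that, for every scored $j$, the vector $g_j$ is $\eta_n$-typical, $\operatorname{dist}^2(d_j,H_j)\le r_j$, and $\operatorname{dist}^2(\sigma(g_j),X_j)\le\Delta$. Then
$$e^{-N\varepsilon n}\,\mathbb P(E')\le\mathbb P(E'\cap C)\le e^{n(\Lambda/(2\theta)+\varepsilon)}\,\mathbb Q(C).$$

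*Step 4: counting.* The subspaces $H_j,X_j$ are functions of $(M,\Theta,y',\xi'',\omega)$. Substitute a fixed value for $M$. Under $\mathbb Q$ the subspaces are then independent of the $g_j$, by B1. Their dimensions are bounded, so their balls of radius 2 have nets of any fixed fineness with $O(1)$ points. Lemma 1(b) and a union bound over messages and net points give
$$\mathbb Q(C)\le O(1)\cdot2^{\,bn-n\sum_jR(r_j+\varepsilon,\,\Delta+\varepsilon)}.$$
By Eq. (5), $E'$ is negligible. ∎

### A.3 Proposition 2: Rounded Answers

The noise in Lemma 3(a) misses one direction. To match it, define the *rounded game*. In a fixed set of rounds, the player observes $\mu_j+\Pi_j\xi_j$ rounded to multiples of $2^{-p}$. Here $\Pi_j=\Pi_u$ for a unit vector $u$ determined by $S$, whose squared entries are at most $n/2$ with probability tending to one. In the other rounds, put $\Pi_j=I$ and do not round. Everything else is unchanged.

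**Proposition 2.** *Assume B1 and B2. Let $\Delta,\Lambda>0$, and suppose Eq. (4) holds for every $\mathbf D$ in a compact set $\mathcal K\subset[0,1]^N$. Then there is $\varepsilon>0$, independent of $k_0$, such that in the rounded game*
$$\mathbb P\Big(\bigcup_{\mathbf D\in\mathcal K}E(\mathbf D+\varepsilon,\ \Delta+\varepsilon,\ \Lambda+\varepsilon)\Big)\to0.$$

*Proof.* By continuity, monotonicity and compactness, there are $\varepsilon>0$ and finitely many vectors $\mathbf D'$ with two properties. Every $\mathbf D\in\mathcal K$ satisfies $\mathbf D+\varepsilon\le\mathbf D'$ for one of them. Each triple $(\mathbf D'+2\varepsilon,\Delta+\varepsilon,\Lambda+\varepsilon)$ satisfies Eq. (4).

Fix $\mathbf D'$. Let $\tilde E$ be $E(\mathbf D'+\varepsilon,\Delta+\varepsilon,\Lambda+\varepsilon)$ with $\Pi_j\xi_j$ in place of $\xi_j$ in the scores. Since $|\xi_j-\Pi_j\xi_j|=o_P(1)$, it suffices to prove $\mathbb P(\tilde E)\to0$.

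Put $\lambda=2^{-p}/n^2$. Let $E_0$ be the event that no coordinate to be rounded lies within $\lambda$ of a rounding boundary. Outside an event of vanishing probability, each such coordinate is conditionally Gaussian with variance at least $1/2$. Hence $\mathbb P(E_0^c)\le O(n\lambda2^p)+o(1)\to0$.

Let $F$ be the event that every $\xi_j-\Pi_j\xi_j$ has ordinary Euclidean norm at most $\lambda$. It is independent of $(S,(\Pi_j\xi_j)_j)$, and hence of $\tilde E\cap E_0$. Its probability is at least $(\lambda/2)^J=e^{-o(n)}$.

Play the game of A.2 with the same $S$ and $\xi_j$, letting the player do the rounding. On $\tilde E\cap E_0\cap F$, induction over the rounds shows that both games have the same rounded observations, leaks and replies. So $E(\mathbf D'+2\varepsilon,\Delta+\varepsilon,\Lambda+\varepsilon)$ occurs in the game of A.2 for large $n$. Prop. 1 gives $\mathbb P(\tilde E\cap E_0)\,e^{-o(n)}\le e^{-\gamma n}$. ∎

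### A.4 Theorem 1: Memory Cost of ACT

Let $\delta_l=[d_l]W_{l+1}^\top\cdots W_L^\top[d_L]w$ for $l\le L$, and let $\delta_{L+1}=1$. Up to scale and a vanishing relative error, $\Gamma_l=\delta_lx_{l-1}^\top$. By Lemma 2 and Eq. (2), $|\delta_l|=1+o_P(1)$ for $l\le L$.

**Upper bounds.** Encode $g_l$ for each $l>q$ at distortions $(D',\Delta')$, where $D'<1$. Recompute layers $1,\dots,q$ from $x_0$, with errors $o_P(1)$. Backpropagate with the resulting $\hat d_l$, and output $\hat\Gamma_l=\hat\delta_l\hat x_{l-1}^\top$. Rounding contributes $o_P(1)$, because $p\to\infty$.

The $\hat d_l$ do not depend on $w$, and Lemma 2 is uniform over diagonals. Therefore
$$\cos^2(\hat\delta_l,\delta_l)=\prod_{i\ge l}\cos^2(\hat d_i,d_i)+o_P(1)\ge(1-D')^N-o_P(1).$$
Also $\cos^2(\hat x_l,x_l)\ge1-\Delta'-o_P(1)$, and $x_0$ is known. For $B_{\rm first}$, take $\Delta'=1$ and let $D'\uparrow D$. For $B_{\rm all}$, take $\Delta'=1-c/a$ and let $D'\uparrow1-a^{1/N}$.

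**Lower bounds.** Let $\hat v$ be the normalization of $\hat\Gamma_1x_0$. By Cauchy–Schwarz, success implies
$$\langle\hat v,\delta_1\rangle^2\ge c-o_P(1).\tag{7}$$
Append the query $W_1^\top\hat v$, so that there are at most $L+q$ queries.

The *schedule* of a run is its sequence of layers and directions. There are boundedly many schedules. For each one, consider the decoder that imitates the original while it follows that schedule, and completes the schedule arbitrarily otherwise. By a union bound, we may assume the schedule is fixed.

*Step 1: every matrix needs a transposed query.* Suppose $W_l$, with $l\ge2$, has none. Condition on the seed, $w$, $g_l$ and the other matrices. This fixes the message and $\delta_l$. We have $\langle\hat v,\delta_1\rangle=\langle W_le,\delta_l\rangle$, where
$$e=\big([d_1]W_2^\top\cdots[d_{l-1}]\big)^\top\hat v.$$
Regard $e$ as a final forward query. Orthonormalize the queries to $W_l$ in order, starting from $\bar x_{l-1}$. The image of each new direction is a fresh standard Gaussian vector. So $W_le$ is a combination, with $O_P(1)$ coefficients, of $g_l$ and boundedly many such vectors. Each has inner product $o_P(1)$ with $\delta_l$, by Eq. (2). The success probability therefore tends to zero.

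We may thus assume that every matrix has a transposed query. At least $N=L-q$ matrices then have no other query. Declare $N$ of them thin, at layers $l_1>\dots>l_N$. Let $\Theta$ consist of the seed and all other matrices.

*Step 2: the cosine factorizes.* Let $v_j$ be the query at layer $l_j$, and let $\xi_{j+1}$ be its innovation. Put $\xi_1=w$, $l_0=L+1$, and
$$A_j=[d_{l_j}]\,W_{l_j+1}^\top[d_{l_j+1}]\cdots W_{l_{j-1}-1}^\top[d_{l_{j-1}-1}],\qquad T_j=\langle v_j,A_j\xi_j\rangle.$$
The weight matrices in $A_j$ belong to $\Theta$. By Lemma 2 and Eq. (2), $|A_j\xi_j|=1+o_P(1)$.

We have $\delta_{l_1}=A_1w$ and $\delta_{l_{j+1}}=A_{j+1}W_{l_j}^\top\delta_{l_j}$. Lemma 3(b) gives
$$\langle v_{j+1},\delta_{l_{j+1}}\rangle=\langle v_j,\delta_{l_j}\rangle\,T_{j+1}+o_P(1).$$
If $l_N=1$, then $v_N=\hat v$. Otherwise, one more application of Lemma 3(b), for the layers below $l_N$, contributes a factor of magnitude at most $1+o_P(1)$. In both cases
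$$\langle\hat v,\delta_1\rangle^2\le\prod_{j=1}^NT_j^2+o_P(1).\tag{8}$$

If layer $l_{j+1}$ is queried before layer $l_j$, then $\xi_{j+1}$ is independent of $(v_{j+1},A_{j+1})$. In that case $T_{j+1}=o_P(1)$ and the scheme fails. So we may assume the thin layers are queried from top to bottom.

Put $D_j=1-\min(T_j^2,1)$. By Eqs. (7), (8) and the AM–GM inequality, success implies
$$\sum_jD_j\le ND+o_P(1).\tag{9}$$

*Step 3: high scores limit the leak.* By Lemma 3(a), the answer to $v_j$ has leak $\mu_{j+1}=\langle g_{l_j},v_j\rangle\bar x_{l_j-1}$. By Eq. (2), the vectors $g_{l_j}$ and $A_j\xi_j$ are asymptotically orthonormal. Bessel's inequality gives
$$|\mu_{j+1}|^2\le D_j+o_P(1).\tag{10}$$

*Step 4: reduction to the game.* Given $\Theta$, the decoder can answer its own queries to non-thin matrices. It therefore plays the rounded game with $N+1$ rounds. The first observation is $w$, with no leak or rounding. The first $N$ rounds are scored, with source vectors $g_{l_j}$.

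B1 holds by the construction in Eq. (3). B2 follows from Lemma 2, with $e_j$ the tensor product of the normalized $d_l$ for $l_j<l<l_{j-1}$. The set $\mathcal G$ can be chosen with probability tending to one.

For $B_{\rm first}$, take $\Delta=1$ and $X_j=\{0\}$. For $B_{\rm all}$, take $\Delta=1-c$, and let $X_j$ be spanned by the top $k_0$ right singular vectors of $\hat\Gamma_{l_j+1}$. Each remaining squared singular value is at most a $1/k_0$ fraction of the total. So success implies
$$\operatorname{dist}^2(\bar x_{l_j},X_j)\le1-c+1/k_0,$$
and $|\bar x_{l_j}-\sigma(g_{l_j})|=o_P(1)$.

Take $\mathcal K=\{\mathbf D\in[0,1]^N:\sum_jD_j\le ND\}$ and $\Lambda=ND$. Convexity gives $\sum_jR(D_j,\Delta)\ge NR(D,\Delta)$ on $\mathcal K$. Moreover,
$$\big(\sqrt{N\Lambda}+\Lambda/2\big)\log e=N\big(\sqrt D+D/2\big)\log e\le3N\sqrt D.$$
So Prop. 2 applies whenever $b<N(R(D,\Delta)-3\sqrt D)$. Choose $k_0>2/\varepsilon$. By Eqs. (9) and (10), success implies the event in Prop. 2 outside a set of vanishing probability. ∎

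### A.5 Theorem 2: Structure of the Optimum

Declare all matrices thin. Up to scale and an $o_P(1)$ error, the target is $a_0$, where
$$a_L=w,\qquad a_{l-1}=\sqrt{1-s_l}\,a_l+\sqrt{s_l}\,W_l^\top[d_l]U_l^\top a_l.$$
Let $a',a''$ follow this recursion with any bounded diagonals $d',d''$ determined by $S$. By Eq. (2), the rank-one terms and the projections in Eq. (3) change them by $o_P(1)$. Each matrix $G$ is independent of the vectors it acts on. So $G^\top$ asymptotically preserves their inner products, and its outputs are asymptotically orthogonal to the earlier vectors. Thus
$$\langle a_0',a_0''\rangle=\prod_l\big(1-s_l+s_l\langle d_l',d_l''\rangle\big)+o_P(1).\tag{11}$$
In particular, $|a_0|=1+o_P(1)$.

**Upper bound.** The infimum in Eq. (1) is unchanged if we require $0<D_l<1$ and a strict constraint. Encode $d_l$ at distortion $D_l$. With $O(\log n)$ more bits, rescale $\hat d_l$ so that it is, up to $o(1)$, the projection of $d_l$ onto its own direction. The scale factor is bounded because $D_l<1$. Then
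$$\langle\hat d_l,d_l\rangle=|\hat d_l|^2+o_P(1)\ge1-D_l-o_P(1).$$
By Eq. (11), backpropagation with $\hat d$ has squared cosine at least $\prod_l(1-s_lD_l)-o_P(1)$.

**Lower bound.** Let $u_l$ and $v_l$ be the queries to $U_l^\top$ and $W_l^\top$, with innovations $\xi_l$ and $\zeta_l$. Put $T_l=\langle v_l,[d_l]\xi_l\rangle$, and define
$$m_L=w,\qquad m_{l-1}=\sqrt{1-s_l}\,m_l+\sqrt{s_l}\,\langle u_l,m_l\rangle\,T_l\,\zeta_l.$$
For every $e$ as in Lemma 3(b), two applications of that lemma give
$$\langle e,W_l^\top[d_l]U_l^\top a_l\rangle=\langle u_l,a_l\rangle\,T_l\,\langle e,\zeta_l\rangle+o_P(1).$$
By downward induction, $\langle e,a_l-m_l\rangle=o_P(1)$ for all such $e$. Taking $e$ to be the normalized output shows that success implies $|m_0|^2\ge c-o_P(1)$.

The vector $m_l$ is a combination of $w,\zeta_L,\dots,\zeta_{l+1}$ with $O_P(1)$ coefficients. Hence it is asymptotically orthogonal to $\zeta_l$. It is also asymptotically orthogonal to the vector $g_l'$ attached to $U_l$ by Eq. (3). With $D_l=1-\cos^2(u_l,m_l)\min(T_l^2,1)$, we obtain
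$$|m_{l-1}|^2=(1-s_lD_l)\,|m_l|^2+o_P(1).$$
So success implies $\prod_l(1-s_lD_l)\ge c-o_P(1)$, and $|m_l|^2\ge c-o_P(1)$ for every $l$. Since $1-x\le e^{-x}$, it also implies $\sum_lD_l\le LD_*+o_P(1)$.

On the success event, Bessel's inequality bounds the two leaks of block $l$:
$$\langle u_l,g_l'\rangle^2\le1-\cos^2(u_l,m_l)+o_P(1),\qquad\langle v_l,g_l\rangle^2\le1-T_l^2+o_P(1).$$
Each is at most $D_l+o_P(1)$. Also $T_l^2\ge1-D_l$.

The decoder plays the rounded game with $\Theta$ equal to the seed. The $L$ rounds that answer the queries $u_l$ are scored, with $A_l=[d_l]$. B1 and B2 hold with $e_l=1$. Apply Prop. 2 with $\Delta=1$, $X_l=\{0\}$, $\Lambda=2LD_*$, and $\mathcal K$ the feasible set of Eq. (1). By compactness, on success $(D_l)$ is within $o_P(1)$ of $\mathcal K$. The subtracted term in Eq. (4) is
$$L\big(\sqrt{2D_*}+D_*\big)\log e\le4L\sqrt{D_*},$$
which proves the bound. ∎

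### A.6 Corollaries 1–3: The Rates

*Proof of Corollary 1.* (a) Let $V=\mathbb 1(Z>0)$. Then
$$I(Z;Y,Y')=I(V;Y,Y')+I(Z;Y,Y'\mid V).$$
As $D\to0$, Fano's inequality makes the first term tend to 1. Given $V=1$, the variable $Y'/\sqrt2$ approximates $|Z|$ with squared error at most $\Delta$. So the second term is at least $\frac12R_{|Z|}(\Delta)$. Storing $V$ and coding the positive values attains both bounds. Hence $R(0,\Delta)=1+\frac12R_{|Z|}(\Delta)$, and $R(0)=1$.

Now let $N\to\infty$, and then $a\uparrow1$, in Thm. 1. The numerical range follows from the Shannon lower bound and the Gaussian upper bound [18]:
$$\tfrac12\log\tfrac1{4\Delta}\le R_{|Z|}(\Delta)\le\tfrac12\log\tfrac{1-2/\pi}\Delta\qquad(\Delta=0.01).$$

(b) For a bounded source with finite differential entropy, $R(D)\ge C_\sigma+\frac12\log(1/D)$, and the gap tends to zero with $D$ [19]. Substitute $D=(1+o(1))\ln(1/c)/N$. For the three named activations, $\phi$ has finitely many monotone pieces and $\log|\phi'(Z)|$ is integrable, so $h$ is finite. ∎

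*Proof of Corollary 2.* Choose $D\in(0,1)$ with $R(D)-3\sqrt D>\beta$. Put $\rho=1-D$ and apply Thm. 1 with $c=\rho^N$. For an unbiased estimator and $\Gamma_1\ne0$, Cauchy–Schwarz gives, conditionally on the weights,
$$|\Gamma_1|^2\le\mathbb E|\hat\Gamma_1|^2\cdot\mathbb E\cos^2(\hat\Gamma_1,\Gamma_1).$$
The last factor is at most $\rho^N+o_P(1)$. ∎

*Proof of Corollary 3.* (a) Feasibility in Eq. (1) implies $\sum_ls_lD_l\le\ln(1/c)$. By AM–GM, $(\prod_lD_l)^{1/L}\le\ln(1/c)/\tau$, and the Shannon lower bound gives one direction. For the other, take $D_l=(1-c^{1/L})/s_l$, which is at most $D_*$ once $D_*<1$, and use [19]. Thm. 2 transfers the estimate to $B_{\rm res}$.

(b) Here $s_l\le\max(1,\chi)/l$. The choice $D_l=(1-c)\,l/(L\max(1,\chi))$ has $\sum_ls_lD_l\le1-c$, so it is feasible. Lemma 1(a) and $R(1)=0$ give $R(D_l)\le\frac12\log(1/D_l)$. Finally, $\frac1L\sum_l\log(L/l)\le\log e$. ∎
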